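# Weak Predictors Suffice: Ties Govern the Regret in Adversarial Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimistic regret bounds for Adversarial Markov Decision Processes (AMDPs) scale with the cumulative error of a cost predictor. They do not improve on $\sqrt T$ when the predictor has a fixed, imperfect accuracy. We show that such a predictor can nevertheless give polylogarithmic regret, and we determine when it does. What matters is whether two policies remain tied for optimality once the prediction is known.

We define the *tie scale* $\Theta_T\le\sqrt T$ of an arbitrary sequence of costs and predictions. We give an efficient algorithm whose regret is $\tilde O(\Theta_T)$ with high probability, up to factors polynomial in the problem size, under bandit feedback, unknown transitions and an adaptive adversary. In particular, any fixed positive correlation between predictions and costs in all directions gives polylogarithmic regret. For every closed convex class of noisy environments we then prove a dichotomy. Either the regret is polylogarithmic, or it is $\Omega(\sqrt T)$ even with full information and known transitions.

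## 1 Introduction

In episodic reinforcement learning, a learner repeatedly traverses a Markov Decision Process (MDP), pays the costs along its path, and is compared with the best fixed policy in hindsight. An Adversarial MDP (AMDP) lets the costs change arbitrarily between episodes, as the energy use of a drone changes with the wind. The price of this generality is regret of order $\sqrt T$ over $T$ episodes.

Moon and Hashemi [1] observed that such costs can often be forecast, and gave the learner a predictor $M_t$ of the cost $c_t$. They proved *optimistic* regret bounds, which scale with the cumulative error of $M_t$. Their bounds, and the sharper ones found since [2, 3], have two limitations. First, they beat $\sqrt T$ only if the average error tends to zero, whereas a wind forecast is no better on the millionth flight than on the first. Second, with unknown transitions they contain a term that is typically of order $\sqrt T$ even for a perfect predictor. Whether predictions can reduce this term was raised in [1].

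We ask when a predictor of fixed, imperfect quality allows a learner to beat $\sqrt T$. Our contributions are as follows.

- **A bound for every sequence.** We prove a high-probability regret bound proportional to the tie scale $\Theta_T\le\sqrt T$ (Theorem 1). It holds with bandit feedback and unknown transitions, has no additive $\sqrt T$ term, and needs no knowledge of $\Theta_T$.
- **Polylogarithmic regret from weak predictors.** A correlation $\alpha>0$ between predictions and costs gives regret of order $\mathrm{polylog}(T)/\alpha$ (Theorem 2). This covers a predictor that describes one percent of the cost while an adversary chooses the rest.
- **A characterization.** For closed convex classes of noisy environments, ties are the only obstacle. We determine the minimax regret up to logarithmic factors for finite-valued predictors (Theorem 3), and prove a dichotomy for real-valued ones (Theorem 4).

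The improvement is in the dependence on $T$. Our polynomial factors in the size of the MDP are large, and we have not optimized them. Section 5.2 shows how to retain any other known guarantee up to a factor of two.

## 2 Background and Related Work

We use the episodic loop-free model of [1, 4, 5].

**Definition 1.** An AMDP with predictions consists of the following.

- A finite state set $\mathcal X$ is partitioned into layers $\mathcal X_0=\{x_0\},\dots,\mathcal X_{L-1}$, which are followed by a single terminal state. The finite action set $\mathcal A$ has at least two elements. We write $m=|\mathcal X||\mathcal A|\ge L$.
- A fixed, unknown kernel $P(x'|x,a)$ leads from each layer to the next.
- Before episode $t$, an adversary who has seen all earlier episodes chooses $c_t,M_t\in[0,1]^m$, possibly at random.
- The learner sees $M_t$ and commits to a randomized strategy, which may depend on the states and actions of the episode but not on its costs. It then observes its trajectory and the costs on it.

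**Policy search in AMDPs.** Let $\Delta(P)$ be the polytope of occupancy measures under $P$, and let $\rho_t\in\Delta(P)$ be the occupancy measure of the learner's strategy in episode $t$. As in [1], the regret is
$$\mathcal R_n=\max_{\rho^*\in\Delta(P)}\sum_{t=1}^n\langle\rho_t-\rho^*,c_t\rangle .$$
For a Markov policy $\pi$ and a cost vector $C$, we write $V^\pi(x;C)$ and $Q^\pi(x,a;C)$ for the expected costs-to-go under $P$, and $Q^*=\min_\pi Q^\pi$. The efficient algorithm UOB-REPS of Jin et al. [5] has regret $\tilde O(L|\mathcal X|\sqrt{|\mathcal A|T})$ with high probability against an adaptive adversary, with bandit feedback and unknown transitions. We use it as a subroutine.

**Optimistic online learning.** Optimistic bounds originate in [6, 7], and were obtained for bandits with the log-barrier regularizer in [8, 9]. Li, Tsuchiya and Yamanishi prove square-root data-dependent bounds for AMDPs with known [2] and unknown [3] transitions, the latter with an extra transition-dependent term. A constant error per episode makes every bound based on prediction error at least of order $\sqrt T$.

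**Hints and side information.** With full information, hints correlated with the loss give logarithmic regret on strongly convex sets [10, 11]. Those guarantees fail on polytopes [10] and under bandit feedback [12]. Full-information regret also falls if the learner may probe which of two decisions is better [13, 14], and it can be negative with sufficiently strong side information [15]. The idea that gains from a hint can pay for the instability of a learner comes from this literature. Here the learner cannot query the predictor and must learn how to use it from bandit feedback.

**Gaps and convex classes.** Best-of-both-worlds algorithms for MDPs have polylogarithmic regret when one fixed policy is best by a gap [16, 17, 3]. For full-information experts without predictions, Bilodeau, Negrea and Roy [18] let the adversary choose distributions from a convex class, and show that the regret depends on how many experts can be optimal. Theorems 3 and 4 use their style of model. With predictions, every policy may be optimal at some time, and the regret can still be polylogarithmic.

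## 3 Learning with Weak Predictors in AMDPs

The learner reads the predictor through an *encoder* $\phi$, which maps $M$ to a distribution $\phi(\cdot|M)$ on a finite set $\mathcal Y$ of signals. Our default is the *one-bit encoder*. It reports a uniformly random coordinate $j$ and a Bernoulli bit with mean $M(j)$, so $|\mathcal Y|=2m$. Throughout, $\delta\in(0,1)$ and $\iota=\log(2m|\mathcal Y|T/\delta)$.

**Measuring ties.** Let $\mathbf C=(C_y)_{y\in\mathcal Y}$ be a family of cost vectors with sum $C$. Define
$$W(x)=\sum_y\min_\pi V^\pi(x;C_y),$$
$$g(x)=\big(\text{second smallest entry of }Q^*(x,\cdot\,;C)\big)-W(x),$$
$$r(x)=\min\big\{V^\sigma(x_0;C)-W(x_0):\ \sigma\text{ is deterministic and visits }x\text{ with positive probability}\big\}.$$
Entries are counted with multiplicity, and $r(x)=\infty$ if $x$ is unreachable.

The quantity $W(x)$ is the best cost from $x$ for a policy that sees the signal, so $W(x)\le Q^*(x,a;C)$ for all $a$. Thus $g(x)$ is the usual action gap *plus* the value of the signal. The term $r(x)$ discounts ties at states that no good policy visits.

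**Definition 2.** The *margin* of $\mathbf C$ is $\mu(\mathbf C)=\min_x\{g(x)+r(x)\}\ge0$. For an interval $I$ of episodes, let $\mathbf C_I=(C_{I,y})_y$, where $C_{I,y}=\sum_{t\in I}\phi(y|M_t)c_t$, and let $C_I=\sum_{t\in I}c_t$. The *tie scale* is
$$\Theta_T=\min\Big\{\theta\ge1:\ \mu(\mathbf C_I)\ge\frac{|I|}{\theta}-\theta\ \text{ for every interval }I\subseteq\{1,\dots,T\}\Big\}.$$

Since margins are nonnegative, $\Theta_T\le\sqrt T$. Roughly, $\Theta_T\le\theta$ means that every interval much longer than $\theta^2$ has margin at least $1/\theta$ per episode.

**Followers.** A *follower* is a copy of UOB-REPS that starts its episodes at a given state $x$ and is restarted on blocks of lengths $1,2,4,\dots$. There is a number $K_0=\mathrm{poly}(m,\iota)\ge1$ for which the following holds with probability at least $1-\delta/(2m|\mathcal Y|T)$. For every $k\le T$, if $c^{(1)},\dots,c^{(k)}$ are the costs in the follower's first $k$ episodes, then
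$$\text{cost paid in these episodes}\ \le\ \min_\sigma\sum_{i=1}^kV^\sigma(x;c^{(i)})+K_0\sqrt k.\tag{1}$$
This follows from [5] by padding incomplete blocks with zero costs, applying Azuma's inequality to the paid cost, and taking a union bound over $k$.

**The algorithm.** We freeze a policy $\pi$ during a *window* of episodes. Where $\pi$ hesitates between actions, we run a randomized trial of $\pi$ against a follower assigned to the current state and signal. We update $\pi$ only after the followers have saved enough to pay for the update.

Let $K=C_0K_0|\mathcal Y|m^6\iota^2$, where $C_0$ is a large absolute constant. The algorithm maintains a scale $s$, and sets
$$w=Ks,\qquad b=8mw,\qquad \eta=\frac1{256mL^2b}.$$
Its update uses the log-barrier divergence
$$\Psi(p\|q)=\sum_{x,a}\Big(\frac{p(x,a)}{q(x,a)}-1-\log\frac{p(x,a)}{q(x,a)}\Big).$$

> **Algorithm 1: Self-Financing Policy Search**
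>
> Initialize $s=1$ and stored visit counts $N(x,a)=N(x,a,x')=0$.
>
> **Start of a phase.** For $x\in\mathcal X_l$ and $x'\in\mathcal X_{l+1}$, set $\hat P(x'|x,a)=\frac{N(x,a,x')+1}{N(x,a)+|\mathcal X_{l+1}|}$. Let $q$ maximize $\sum_{x,a}\log q(x,a)$ over $\Delta(\hat P)$. Start a window.
>
> **Start of a window.** Set $\pi(a|x)\propto q(x,a)$ and
> $$\hat G=\sum_{x,a}q(x,a)(1-\pi(a|x)),\qquad\lambda(x,a)=\max\{1-\pi(a|x),\ \hat G/L\}.$$
> Create a new follower for each $(x,y)\in\mathcal X\times\mathcal Y$. Set $n=0$, $S=0$ and $U=0\in\mathbb R^m$.
>
> **Episode $t$.**
> 1. Independently draw $y\sim\phi(\cdot|M_t)$, a uniform layer $l\in\{0,\dots,L-1\}$, and a fair bit $z$.
> 2. Follow $\pi$ to a state $x$ in layer $l$. Draw $a\sim\pi(\cdot|x)$, and declare a *trial* with probability $\lambda(x,a)$.
> 3. If there is a trial and $z=1$, discard $a$ and let follower $(x,y)$ finish the episode. Otherwise play $a$ and continue with $\pi$.
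> 4. Increase $n$ by one. Let $J(x')$ be the cost paid from a visited state $x'$ onward. If there was a trial, add $(-1)^zJ(x)$ to $S$.
> 5. If $z=0$, then for each visited $x'$ and each action $a'$, add $2\big(\mathbb I\{a'\text{ was played at }x'\}-\pi(a'|x')\big)J(x')$ to $U(x',a')$.
> 6. Apply the first of the following rules whose condition holds, if any.
>    - If some pair $(x',a')$ has been played $2N(x',a')+1$ times in total, store the current counts in $N$ and start a phase.
>    - If $S\ge b$, replace $q$ by $\arg\min_{p\in\Delta(\hat P)}\eta\langle p,\hat c\rangle+\Psi(p\|q)$, where $\hat c=(U-w)/q$ entrywise, and start a window.
>    - If $n\hat G\ge s^2$, double $s$ and start a phase.

Each episode needs at most one follower update and one convex program in $m$ variables. The statistic $U$ is the REINFORCE estimator [19]. The bonus $w/q$ is in the spirit of Exp3.P [20], and the count-doubling rule is from [21].

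To analyze a window, let $I$ be its first $n$ episodes, and let $S,U,\hat c$ be the values after those episodes. Let $\rho$ be the occupancy measure of $\pi$ under $P$, and compute $W$ from $\mathbf C_I$. Define
$$A(x,a)=Q^\pi(x,a;C_I)-V^\pi(x;C_I),\qquad G=\sum_{x,a}\rho(x,a)(1-\pi(a|x)),$$
$$\Gamma=\frac1L\sum_{x,a}\rho(x,a)\lambda(x,a)\big(Q^\pi(x,a;C_I)-W(x)\big)\ \ge0 .$$
Here $G$ measures how much $\pi$ hesitates, and $\Gamma/2$ is the saving available to the followers.

**Lemma 1.** With probability at least $1-\delta$, the following hold for every initial segment $I$ of every window.

(a) Entrywise, $|U-\rho A|\le w$ and $\hat c\le nL$.

(b) For every policy $\pi^*$, with occupancy measures $\rho^*$ under $P$ and $q^*$ under $\hat P$, we have $\langle\rho-\rho^*,C_I\rangle\le-\langle q^*,\hat c\rangle$.

(c) $\sum_{t\in I}\langle\rho-\rho_t,c_t\rangle\ge S-w$ and $S\ge\Gamma/2-w$.

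(d) $nG\ge n\hat G/2-K$.

A window can be very long when $\pi$ is nearly deterministic. The point of Lemma 1 is that the error $w$, which includes the error from using $\hat P$, does not grow with this length.

**Lemma 2.** For every such $I$,
$$\Gamma\ge\frac1L\max_{x,a}\rho(x,a)|A(x,a)|\qquad\text{and}\qquad\Gamma\ge\frac{\min\{G,\hat G\}}{8L^2}\,\mu(\mathbf C_I).$$

## 4 Regret Bounds

Our main result makes no assumption on the costs or the predictor.

**Theorem 1 (Unknown transition – Bandit – High probability).** For any encoder, with probability at least $1-\delta$, Algorithm 1 satisfies, for all $n\le T$,
$$\mathcal R_n=O\big(m^5L^4\iota^2K^2\,\Theta_n\big)=\mathrm{poly}\big(m,|\mathcal Y|,\log(T/\delta)\big)\cdot\Theta_n .$$

Since $\Theta_T\le\sqrt T$, the rate is never worse than $\tilde O(\sqrt T)$. In the same setting, the bound of [1, Theorem 6] lies between $\sqrt T$ and $T^{3/4}$, up to logarithms. The next result shows how little is needed to make $\Theta_T$ polylogarithmic. Let $\mathbb E_{t-1}$ denote expectation given the first $t-1$ episodes.

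**Theorem 2 (Weak predictors).** Suppose there are $\alpha\in(0,1]$ and $\bar M\in[0,1]^m$ such that, in all but at most $B$ episodes,
$$\mathbb E_{t-1}\big[\langle v,M_t-\bar M\rangle\langle v,c_t\rangle\big]\ge\alpha\|v\|_2^2\quad\text{for all }v\in\mathbb R^m.\tag{2}$$
Then, without knowing $\alpha$, $\bar M$ or $B$, Algorithm 1 with the one-bit encoder satisfies, with probability at least $1-2\delta$,
$$\mathcal R_T\le\mathrm{poly}\big(m,\log(T/\delta)\big)\Big(\frac1\alpha+\sqrt{\frac B\alpha}\Big).$$

Here are two examples, with any fixed $\varepsilon\in(0,1)$.

- *A small predictable component.* The adversary picks any $u_t\in[0,1]^m$. Then $M_t$ is drawn uniformly from $\{0,1\}^m$, and $c_t=(1-\varepsilon)u_t+\varepsilon M_t$. Condition (2) holds with $\bar M\equiv1/2$ and $\alpha=\varepsilon/4$.
- *A very noisy forecast.* The costs have arbitrary conditional means and conditional covariance at least $\varepsilon$ times the identity. Given $c_t$, each $M_t(x,a)$ is a Bernoulli bit with mean $\varepsilon c_t(x,a)$. Condition (2) holds with $\bar M=0$ and $\alpha=\varepsilon^2$.

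In both cases the cumulative prediction error is linear in $T$, so optimistic bounds give nothing better than $\sqrt T$. Gap-dependent bounds need not apply either, since the best policy may keep changing or all policies may have the same mean cost. There is no conflict with the lower bounds of [10, 12], because (2) requires correlation in every direction.

We now show that ties are the only obstacle. A *class* $\mathcal D$ is a nonempty, convex, weakly closed set of joint laws of $(M,c)$. In each episode the adversary selects a law in $\mathcal D$, based on the past, and $(M_t,c_t)$ is drawn from it. For a fixed $P$, define
$$\mathfrak R_T(\mathcal D)=\inf_{\text{learner}}\ \sup_{\text{adversary}}\ \max_{0\le n\le T}\mathbb E\,\mathcal R_n .$$
Call $\mathcal D$ *$\nu$-noisy* if $\mathrm{Var}_D\langle\rho-\rho',c\rangle\ge\nu>0$ for all $D\in\mathcal D$ and all distinct occupancy measures $\rho,\rho'$ of deterministic policies.

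In the next two theorems, the upper bounds are attained by Algorithm 1 and do not need the noise condition. The lower bounds hold even if the learner knows $P$ and $\mathcal D$ and sees all of $c_t$ after each episode.

**Theorem 3 (Minimax regret – Finite-valued predictors).** Let $\mathcal D$ be a $\nu$-noisy class in which $M$ takes values in a finite set $\mathcal Y$. Put
$$\beta=\min_{D\in\mathcal D}\mu\Big(\big(\mathbb E_D[\mathbb I\{M=y\}\,c]\big)_{y\in\mathcal Y}\Big),\qquad\zeta=\frac{\nu}{11L}.$$
Then, with the convention $1/0=\infty$,
$$\frac\zeta2\Big(\min\Big\{\sqrt T,\frac{\zeta}{2\beta}\Big\}-1\Big)\ \le\ \mathfrak R_T(\mathcal D)\ \le\ \mathrm{poly}(m,|\mathcal Y|,\log T)\Big(1+\min\Big\{\sqrt T,\frac1\beta\Big\}\Big).$$

For fixed $m$, $|\mathcal Y|$ and $\nu$, a single algorithm is therefore optimal on every class, up to logarithmic factors and an additive polylogarithmic term.

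For real-valued predictors, say that a law $D$ *has a tie* if two distinct occupancy measures of deterministic policies both minimize $\langle\rho,\mathbb E_D[c\mid M]\rangle$ over $\Delta(P)$ for almost every $M$.

**Theorem 4 (Dichotomy).** Let $\mathcal D$ be any $\nu$-noisy class.

1. If no law in $\mathcal D$ has a tie, then $\mathfrak R_T(\mathcal D)=O(\mathrm{polylog}\,T)$. The encoder and the implied constant depend on $\mathcal D$ and $P$.
2. If some law in $\mathcal D$ has a tie, then $\mathfrak R_T(\mathcal D)\ge\nu\sqrt T/(11L)$.

Thus intermediate rates such as $T^{1/3}$ do not occur. Moreover, whenever a learner with full information and known transitions can achieve $o(\sqrt T)$, polylogarithmic regret is achievable with bandit feedback and unknown transitions. The only input this requires is a fine enough grid for rounding $M_t$.

**Proof highlights.** Theorem 1 rests on the decomposition
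$$\sum_t\langle\rho_t-\rho^*,c_t\rangle=\sum_{\text{windows }I}\langle\rho-\rho^*,C_I\rangle-\sum_{\text{windows }I}\ \sum_{t\in I}\langle\rho-\rho_t,c_t\rangle,\tag{3}$$
where $\rho$ denotes the frozen policy's occupancy measure in each window. The first sum is the regret of the frozen policies, and the second is the followers' saving.

A window ends as soon as $S\ge b$, so the first inequality of Lemma 2 bounds the size of the update. Mirror descent then charges at most $3b/4$ per window, while each window that ends with an update saves at least $b-w\ge3b/4$. The number of windows therefore cancels. Each of the $O(m\iota)$ phases costs an amount proportional to $s$. Finally, the second inequality of Lemma 2 shows that $s$ stops doubling once it is large compared with the tie scale.

## 5 Extension

### 5.1 Anytime Regret Bounds

If $T$ is unknown, restart Algorithm 1 at each episode $2^k$, with horizon $2^k$ and confidence $\delta/(2(k+1)^2)$. The tie scale of a subinterval is at most that of the whole sequence. Summing over blocks gives Theorem 1 for all $T$ simultaneously, with an extra factor $O(\log T)$.

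### 5.2 Retaining Other Guarantees

Suppose another algorithm, whenever it is started, has regret at most a known number $R$ on the remaining episodes, with probability at least $1-\delta$. This could be a worst-case bound, or an optimistic bound tuned to a known error level.

Appendix A.3 gives known polynomials $K_1,K_2$ such that the regret of Algorithm 1 is at most $K_1$ times the largest scale played so far, and $s\le K_2\Theta_T$ always. Run Algorithm 1, and switch to the other algorithm before playing any episode with $K_1s>R$. Each part has regret at most $R$, and a switch occurs only if $R<K_1K_2\Theta_T$. Hence, with probability at least $1-2\delta$,
$$\mathcal R_T\le2\min\{R,\ K_1K_2\Theta_T\}.$$

## 6 Conclusion

A cost predictor need not be accurate to change the rate of learning in an AMDP. It is enough that it breaks ties, and for closed convex classes of noisy environments this is also necessary. The savings from such a predictor pay for bandit feedback and for learning the transitions.

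Two questions remain open. One is the optimal dependence on $m$, $L$ and $\log T$. The other is the minimax regret of classes whose noise can vanish, where optimistic bounds and tie bounds may have a common refinement.

## Appendix A: Proofs

### A.1 Proof of Lemma 1

Constants in $O(\cdot)$ are absolute and do not depend on $C_0$. Conditional expectations in this proof are given the earlier episodes and $(c_t,M_t)$.

We use Freedman's inequality [22] in the following form. Suppose $|Z_t|\le R$, and the conditional second moments of $Z_t$ are at most a number $v$ that is determined when the window starts. Then, with probability at least $1-2e^{-\ell}$, the sum of the first $n$ terms differs from the sum of their conditional means by
$$O\big(\sqrt{nv\ell}+R\ell\big).$$
Terms after the end of the window are set to zero.

We take union bounds over the starting episode, the length $n$, and all states, actions and signals. For these, $\ell=O(\iota)$ suffices. When we also range over deterministic policies, $\ell=O(m\iota)$ suffices. The constants are chosen so that all concentration statements below together fail with probability at most $\delta/2$. At most $m|\mathcal Y|T$ followers are used, so (1) holds for all of them with probability at least $1-\delta/2$.

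Since $\hat G\le L$, the stopping rules give
$$n\hat G\le s^2+L\le2ms^2,\qquad\text{and each pair }(x,a)\text{ is played at most }N(x,a)+1\text{ times in }I.\tag{4}$$

**Step 1: the transition model.** For distributions $p,\hat p$, let $h=\|\sqrt p-\sqrt{\hat p}\|_2$ be their Hellinger distance, and let $\mathbb E,\hat{\mathbb E}$ be the corresponding expectations. We use two inequalities:
$$\Big|\sqrt{\mathbb Ef}-\sqrt{\hat{\mathbb E}f}\Big|\le h\sqrt{\|f\|_\infty}\quad\text{for }f\ge0,\tag{5}$$
$$|\mathbb Ef-\hat{\mathbb E}f|\le2h\sqrt{\hat{\mathbb E}f^2}+h^2\|f\|_\infty\quad\text{for all }f.\tag{6}$$
The first is the triangle inequality in $\ell_2$. The second follows from Cauchy–Schwarz and the identity $p-\hat p=2\sqrt{\hat p}(\sqrt p-\sqrt{\hat p})+(\sqrt p-\sqrt{\hat p})^2$.

Let $e(x,a)$ be the Hellinger distance between $P(\cdot|x,a)$ and $\hat P(\cdot|x,a)$. By Bernstein's inequality and a union bound over sample sizes $k\le T$, each empirical transition frequency $\bar p$ with true value $p$ satisfies $|\bar p-p|=O(\sqrt{p\iota/k}+\iota/k)$. Hence $(\sqrt{\bar p}-\sqrt p)^2=O(\iota/k)$. Adding one to each count moves the distribution by at most $2m/(k+1)$ in $\ell_1$, which also bounds the squared Hellinger distance. As $e^2\le2$ covers the case of no samples,
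$$e(x,a)^2=O\Big(\frac{m\iota}{N(x,a)+1}\Big).$$

In each episode, the probability that $z=0$ and $(x,a)$ is played equals $\rho(x,a)/2$. Freedman's inequality and (4) give $n\rho(x,a)=O((N(x,a)+1)\iota)$. Therefore
$$n\rho(x,a)e(x,a)^2=O(m\iota^2).\tag{7}$$

For a policy $\sigma$, let $h_\sigma$ be the Hellinger distance between its trajectory laws under $P$ and $\hat P$, and let $\rho^\sigma,q^\sigma$ be its two occupancy measures. Consider the hybrid laws that use $P$ before layer $l$ and $\hat P$ from layer $l$ on. The squared distance between hybrids $l$ and $l+1$ is $\sum_{x\in\mathcal X_l,a}\rho^\sigma(x,a)e(x,a)^2$. The triangle inequality, Cauchy–Schwarz, and the same argument with $P$ and $\hat P$ exchanged give
$$h_\sigma^2\le L\min\{\langle\rho^\sigma,e^2\rangle,\langle q^\sigma,e^2\rangle\}.\tag{8}$$

By (7) and (8), $nh_\pi^2=O(m^3\iota^2)$. Applying (5) to the indicator of a visit gives $|\sqrt{\rho(x,a)}-\sqrt{q(x,a)}|\le h_\pi$. Thus $q\le2\rho+2h_\pi^2$ entrywise, and so $nq(x,a)e(x,a)^2=O(m^3\iota^2)$. Writing $\Lambda=\sum_{x,a}q^*(x,a)/q(x,a)$, we obtain from (8)
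$$nh_{\pi^*}^2=O(m^4\iota^2\Lambda).\tag{9}$$

Finally, apply (5) to $f=\sum_l(1-\pi(a_l|x_l))\in[0,L]$, whose two means under $\pi$ are $G$ and $\hat G$. This gives $n\hat G\le2nG+O(m^4\iota^2)$, which proves (d). It also gives
$$nG\le2n\hat G+O(m^4\iota^2)=O(m^4\iota^2s^2).\tag{10}$$

**Step 2: parts (a) and (b).** The increment of $U(x,a)$ has conditional mean $\rho(x,a)(Q^\pi(x,a;c_t)-V^\pi(x;c_t))$. Its absolute value is at most $2L$, and its second moment is at most $2L^2\rho(x,a)(1-\pi(a|x))\le2L^2G$. By (10),
$$|U-\rho A|=O\big(L\sqrt{nG\iota}+L\iota\big)=O(m^3\iota^2s).$$

Since $A(x,a)=\sum_{a'\ne a}\pi(a'|x)(Q^\pi(x,a;C_I)-Q^\pi(x,a';C_I))$, we have $|A(x,a)|\le nL(1-\pi(a|x))$. Hence, entrywise,
$$|\rho-q||A|\le h_\pi(\sqrt\rho+\sqrt q)\,nL(1-\pi)\le L\sqrt{nh_\pi^2}\Big(\sqrt{nG}+\sqrt{n\hat G}\Big)=O(m^5\iota^2s).$$
For large $C_0$, both $|U-\rho A|$ and $|U-qA|$ are therefore at most $w/2$. In particular,
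$$\hat c\le A-\frac{w}{2q}\le nL,\tag{11}$$
which completes (a).

For (b), take $f=\sum_lA(x_l,a_l)$ along a trajectory of $\pi^*$. Then $\|f\|_\infty\le nL^2$. Under $\hat P$,
$$\hat{\mathbb E}f^2\le nL^2\cdot nL\sum_{x,a}q^*(x,a)(1-\pi(a|x))\le n^2L^3\Lambda\hat G,$$
because $q^*\le\Lambda q$ entrywise. By (6), (9) and (4),
$$|\langle\rho^*-q^*,A\rangle|\le2\sqrt{nh_{\pi^*}^2}\sqrt{L^3\Lambda n\hat G}+L^2nh_{\pi^*}^2=O(m^6\iota^2s\Lambda)\le\frac{w\Lambda}2 .$$
The performance difference identity and (11) now give
$$\langle\rho-\rho^*,C_I\rangle=-\langle\rho^*,A\rangle\le-\langle q^*,A\rangle+\frac{w\Lambda}2\le-\langle q^*,\hat c\rangle .$$

**Step 3: part (c).** A trial is declared at $(x,a)$ with probability $\omega(x,a)=\rho(x,a)\lambda(x,a)/L$. Write $\omega(x)=\sum_a\omega(x,a)$. The total probability of a trial is at most $G+\hat G$. By (4), (10) and Freedman's inequality, the number of trials in $I$ is $O(m^4\iota^2s^2)$.

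Each of the three sums below has terms that are bounded by $L$ and vanish outside trials. Each is therefore within $O(m^4\iota^2s)$ of the sum of its conditional means.

1. *The sum $S$.* Given $z=0$, the episode follows $\pi$. The two values of $z$ lead to the same law except after a trial. The increment of $S$ thus has conditional mean $\langle\rho-\rho_t,c_t\rangle$. This proves the first claim in (c).
2. *The sum of $J(x)$ over trials with $z=0$.* Its conditional means add up to $\frac12\sum_{x,a}\omega(x,a)Q^\pi(x,a;C_I)$.
3. *For a deterministic $\sigma$, the sum of $V^\sigma(x;c_t)$ over the calls to follower $(x,y)$.* Its conditional means add up to $\frac12\omega(x)V^\sigma(x;C_{I,y})$.

In item 3, choose the best $\sigma$ for each $(x,y)$, and apply (1). The followers together pay at most
$$\frac12\sum_x\omega(x)W(x)+m|\mathcal Y|\cdot O\big(m^4\iota^2s+K_0m^2\iota s\big).$$
Since $S$ is the sum in item 2 minus this payment, $S\ge\Gamma/2-w$ for large $C_0$. ∎

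### A.2 Proof of Lemma 2

Fix $x$, and write $\pi_a=\pi(a|x)$ and $d_a=Q^\pi(x,a;C_I)-W(x)\ge0$. Put
$$E(x)=\sum_a\pi_a(1-\pi_a)d_a=\frac12\sum_{a\ne a'}\pi_a\pi_{a'}(d_a+d_{a'}),$$
where the last sum is over ordered pairs. Since $\lambda(x,a)\ge1-\pi_a$, we have $\Gamma\ge\frac1L\sum_x\rho(x)E(x)$, where $\rho(x)=\sum_a\rho(x,a)$.

For the first inequality, note that
$$\pi_aA(x,a)=\pi_a(1-\pi_a)d_a-\sum_{a'\ne a}\pi_a\pi_{a'}d_{a'}.$$
Both terms lie in $[0,E(x)]$, because $\pi_a\le1-\pi_{a'}$ for $a'\ne a$. Hence $\rho(x,a)|A(x,a)|\le\rho(x)E(x)\le L\Gamma$.

For the second inequality, write $\mu=\mu(\mathbf C_I)$. Since $Q^\pi\ge Q^*$, any two distinct actions satisfy $d_a+d_{a'}\ge g(x)$. Thus
$$E(x)\ge\frac{g(x)}2\sum_a\pi_a(1-\pi_a).\tag{12}$$
Let $F=\{x:r(x)\ge\mu/2\}$, so that $g(x)\ge\mu/2$ outside $F$. Draw a deterministic policy $\sigma$ by sampling $\sigma(x)\sim\pi(\cdot|x)$ independently at each state. No state is visited twice, so $\mathbb E\,V^\sigma(x_0;C_I)=V^\pi(x_0;C_I)$. Let $p$ be the probability of drawing a $\sigma$ that visits $F$ with positive probability.

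*Case $p\ge1/2$.* Then $V^\pi(x_0;C_I)-W(x_0)\ge\mu/4$. Keep only the terms of $\Gamma$ at $x_0$ and use $\lambda\ge\hat G/L$. This gives $\Gamma\ge\hat G\mu/(4L^2)$.

*Case $p<1/2$.* Consider a trajectory of $\pi$ with positive probability that first enters $F$ at layer $k$. Any $\sigma$ that agrees with its first $k$ actions can visit $F$. Hence $\prod_{l<k}\pi(a_l|x_l)\le p<1/2$, which implies $\sum_{l<k}(1-\pi(a_l|x_l))>1/2$. So every trajectory of positive probability, whether or not it enters $F$, satisfies
$$\sum_l(1-\pi(a_l|x_l))\le2L\sum_{l:\,x_l\notin F}(1-\pi(a_l|x_l)).$$
Taking expectations, the states outside $F$ contribute at least $G/(2L)$ to $G$. By (12),
$$\Gamma\ge\frac1L\cdot\frac\mu4\cdot\frac G{2L}=\frac{G\mu}{8L^2}.\qquad\blacksquare$$

### A.3 Proof of Theorem 1

We work on the event of Lemma 1.

**The regret of a phase.** Consider a phase, or an initial part of one, with scale $s$ and windows $k=1,\dots,k_0$. Let $q_k$ be the iterate used in window $k$, and let $\hat c_k$ be the estimate at its end. For the analysis, define $q_{k_0+1}$ by the usual update.

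The stopping rule gives $S\le b+L$ in each window. By Lemma 1(a), Lemma 2 and Lemma 1(c), entrywise,
$$|q_k\hat c_k|=|U-w|\le L\Gamma+2w\le2L(S+w)+2w\le8Lb .$$
Thus $v=\eta q_k\hat c_k$ satisfies $|v|\le1/2$ entrywise.

For any positive $u\in\Delta(\hat P)$, the optimality of $q_{k+1}$ and the three-point identity for Bregman divergences give
$$\eta\langle q_k-u,\hat c_k\rangle\le\Psi(u\|q_k)-\Psi(u\|q_{k+1})+\big[\eta\langle q_k-q_{k+1},\hat c_k\rangle-\Psi(q_{k+1}\|q_k)\big].$$
In each coordinate, with $\xi=q_{k+1}/q_k$, the bracket contributes
$$v(1-\xi)-\xi+1+\log\xi\le v-\log(1+v)\le v^2.$$
The bracket is therefore at most $m(8Lb\eta)^2=\eta b/4$. Moreover, $\sum_aU(x,a)=0$ for every $x$, so $\langle q_k,\hat c_k\rangle=-mw=-b/8$. Summing over $k$,
$$-\sum_k\langle u,\hat c_k\rangle\le\frac{\Psi(u\|q_1)}\eta+\frac38bk_0 .$$

Fix a comparator $\pi^*$, and take $u=(1-\gamma)q^*+\gamma q_1$ with $\gamma=1/(2T)$. The optimality of $q_1$ gives $\sum_{x,a}(u/q_1-1)\le0$, so $\Psi(u\|q_1)\le m\log(2T)$. The entries of $q_1$ sum to $L$, so Lemma 1(a) gives $\sum_k\langle q_1,\hat c_k\rangle\le L^2T$. Since $1-\gamma\ge1/2$,
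$$-\sum_k\langle q^*,\hat c_k\rangle\le\frac{2m\log(2T)}\eta+\frac34bk_0+L^2 .$$
By Lemma 1(b), this bounds the first sum in (3) over the phase.

Every window except the last ends with $S\ge b$. By Lemma 1(c), it contributes at least $b-w\ge3b/4$ to the second sum in (3). The last window contributes at least $-2w$, since $\Gamma\ge0$. The regret of the phase is therefore at most
$$\frac{2m\log(2T)}\eta+\frac34b+L^2+2w=O(m^3L^2\iota Ks).$$

**The number of phases.** Each model update at least doubles $N(x,a)+1$ for some pair, so there are at most $m\log_2(T+1)$ such updates. The scale doubles only when $s^2\le n\hat G\le LT$. There are thus $O(m\iota)$ phases. The total regret is at most $K_1=O(m^4L^2\iota^2K)$ times the largest scale played.

**The largest scale.** Let $\theta$ be the tie scale of the episodes played so far. Suppose that a window $I$ of length $n$ ends by doubling a scale $s\ge640mL^2K\theta$. Then $S<b$ and $n\hat G\ge s^2$. Lemma 1(d) gives $n\min\{G,\hat G\}\ge s^2/4$. By Lemma 2, Definition 2 and $\hat G\le L$,
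$$\Gamma\ge\frac{\min\{G,\hat G\}}{8L^2}\Big(\frac n\theta-\theta\Big)\ge\frac{s^2}{32L^2\theta}-\theta\ge20mw-w .$$
Lemma 1(c) then gives $S\ge10mw-\frac32w>b$, a contradiction.

The tie scale is nondecreasing in time. Hence $s\le K_2\theta$ always, where $K_2=1280mL^2K$, and the regret is at most $K_1K_2\theta$. ∎

### A.4 Proof of Theorem 2

We first record a consequence of Definition 2.

**Lemma 3.** If $\beta>0$, $\tau\ge0$ and $\mu(\mathbf C_I)\ge\beta|I|-\tau$ for all intervals $I$, then $\Theta_T\le\max\{1,2/\beta,\sqrt{2\tau/\beta}\}$.

*Proof.* Call this maximum $\theta$. If $|I|\le\theta^2$, the required inequality follows from $\mu\ge0$. Otherwise $\tau\le\beta|I|/2$, so $\mu(\mathbf C_I)\ge\beta|I|/2\ge|I|/\theta$. ∎

Fix a state $x$ and deterministic policies $\sigma,\sigma'$ with $\sigma(x)\ne\sigma'(x)$. Let $v$ be the difference of their occupancy measures started from $x$. Then $\|v\|_\infty\le1$ and $\|v\|_2^2\ge2$.

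Put $Z_t=\langle v,M_t-\bar M\rangle\langle v,c_t\rangle$, so that $|Z_t|\le2L^2$. Apply (2) and Azuma's inequality, with a union bound over $x,\sigma,\sigma'$ and $I$. With probability at least $1-\delta$,
$$\sum_{t\in I}Z_t\ge2\alpha|I|-4L^2B-O\big(L^2\sqrt{|I|m\iota}\big)\ge\alpha|I|-O\big(L^2B+L^4m\iota/\alpha\big).$$

The one-bit encoder satisfies
$$M(j)-\bar M(j)=m\big[(1-\bar M(j))\,\phi(j,1|M)-\bar M(j)\,\phi(j,0|M)\big].$$
Using this and $|p-p'|=p+p'-2\min\{p,p'\}$, we get
$$\frac1m\sum_{t\in I}Z_t\le\sum_y|\langle v,C_{I,y}\rangle|\le V^\sigma(x;C_I)+V^{\sigma'}(x;C_I)-2W(x).$$
Choose $\sigma,\sigma'$ to attain the two smallest entries of $Q^*(x,\cdot\,;C_I)$. The right side is then at most $2g(x)$. As this holds for every $x$, and $r\ge0$,
$$\mu(\mathbf C_I)\ge\frac{\alpha|I|}{2m}-O\Big(\frac{L^2B}m+\frac{L^4\iota}\alpha\Big).$$
Lemma 3 gives $\Theta_T=O\big((m+L^2\sqrt{m\iota})/\alpha+L\sqrt{B/\alpha}\big)$. Theorem 1 completes the proof. ∎

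### A.5 Proofs of Theorems 3 and 4

For an encoder $\phi$ and a law $D$, write $\mu_\phi(D)=\mu\big((\mathbb E_D[\phi(y|M)c])_y\big)$.

**Lemma 4.** If $\mu_\phi(D)\ge\beta\ge0$ for all $D\in\mathcal D$, then Algorithm 1 with encoder $\phi$ and $\delta=1/(2T)$ satisfies
$$\max_{n\le T}\mathbb E\,\mathcal R_n\le\mathrm{poly}(m,|\mathcal Y|,\log T)\big(1+\min\{\sqrt T,1/\beta\}\big).$$

*Proof.* We always have $\Theta_T\le\sqrt T$. Suppose $\beta>0$. By its definition, the margin is positively homogeneous and satisfies
$$|\mu(\mathbf C)-\mu(\mathbf C')|\le4L\sum_y\|C_y-C'_y\|_\infty .$$
The average $\bar D_I$ of the laws selected during an interval $I$ lies in $\mathcal D$, by convexity. By Azuma's inequality, with probability at least $1-\delta$, for all $I$ and $y$,
$$\big\|C_{I,y}-|I|\,\mathbb E_{\bar D_I}[\phi(y|M)c]\big\|_\infty=O\big(\sqrt{|I|\iota}\big).$$
Hence
$$\mu(\mathbf C_I)\ge\beta|I|-O\big(L|\mathcal Y|\sqrt{|I|\iota}\big)\ge\frac{\beta|I|}2-O\Big(\frac{L^2|\mathcal Y|^2\iota}\beta\Big).$$
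Lemma 3 gives $\Theta_T=O(1+L|\mathcal Y|\sqrt\iota/\beta)$. Now apply Theorem 1. The failure events add at most $2\delta LT=L$ to the expected regret. ∎

**Lemma 5.** For every $\mathbf C$, there are two deterministic policies with distinct occupancy measures whose values $V(x_0;C)$ are both at most $W(x_0)+\mu(\mathbf C)$.

*Proof.* Let $x$ attain the minimum in $\mu(\mathbf C)$, and let $\sigma$ attain $r(x)$. The first policy follows $\sigma$ before the layer of $x$, and is greedy for $Q^*(\cdot\,;C)$ from that layer on. Its value is at most $W(x_0)+r(x)$.

The second policy differs only by taking a second-best action at $x$, which adds at most $g(x)$. Both policies visit $x$ with positive probability, so their occupancy measures differ. ∎

**Lemma 6.** Let $D$ belong to a $\nu$-noisy class, and put $W_D=\mathbb E_D\min_{\rho\in\Delta(P)}\langle\rho,\mathbb E_D[c\mid M]\rangle$. Suppose two distinct occupancy measures $\rho^1,\rho^2$ of deterministic policies satisfy $\langle\rho^i,\mathbb E_Dc\rangle\le W_D+\beta$. If the episodes are i.i.d. from $D$, then every learner has
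$$\mathbb E\,\mathcal R_n\ge\frac{\nu\sqrt n}{11L}-\beta n .$$

*Proof.* The measure $\rho_t$ is determined by the past and $M_t$, so $\mathbb E\langle\rho_t,c_t\rangle\ge W_D$. Put $Z_t=\langle\rho^1-\rho^2,c_t\rangle$. Comparing the learner with the better of $\rho^1$ and $\rho^2$ in hindsight gives
$$\mathbb E\,\mathcal R_n\ge\frac12\mathbb E\Big|\sum_{t\le n}Z_t\Big|-\beta n\ge\frac14\mathbb E|Y|-\beta n,\qquad Y=\sum_{t\le n}(Z_t-\mathbb EZ_t).$$
Let $v=\mathrm{Var}\,Z_t\in[\nu,L^2]$. Then $\mathbb EY^2=nv$ and $\mathbb EY^4\le4L^2nv+3n^2v^2\le7L^2n^2v$. Hölder's inequality gives
$$\mathbb E|Y|\ge\frac{(\mathbb EY^2)^{3/2}}{(\mathbb EY^4)^{1/2}}\ge\frac{\nu\sqrt n}{\sqrt7L}.$$
The claim follows because $4\sqrt7<11$. ∎

**Proof of Theorem 3.** The upper bound is Lemma 4 with the identity encoder.

For the lower bound, take a law $D$ attaining $\beta$, which exists by compactness. For the identity encoder, $W(x_0)=W_D$. Lemmas 5 and 6 therefore give $\mathbb E\,\mathcal R_n\ge\zeta\sqrt n-\beta n$. Take $n=\min\{T,\lfloor(\zeta/(2\beta))^2\rfloor\}$. Then $\beta n\le\zeta\sqrt n/2$ and $\sqrt n\ge\min\{\sqrt T,\zeta/(2\beta)\}-1$, which proves the claim. ∎

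**Proof of Theorem 4.** Part 2 is Lemma 6 with $\beta=0$.

For part 1, let $\phi_k$ round each coordinate of $M$ to a neighboring multiple of $1/k$, independently and without bias. By Lemma 4, it suffices to find $k$ with $\inf_{D\in\mathcal D}\mu_{\phi_k}(D)>0$. Suppose that no such $k$ exists.

Each $\phi_k(y|M)$ is continuous in $M$, so $\mu_{\phi_k}$ is weakly continuous. Since $\mathcal D$ is weakly compact, for each $k$ some $D_k\in\mathcal D$ has $\mu_{\phi_k}(D_k)=0$. Apply Lemma 5 to each $D_k$. There are finitely many deterministic policies, so we may pass to a subsequence along which the resulting pair $\rho^1\ne\rho^2$ is fixed and $D_k\to D\in\mathcal D$.

A policy whose value equals $W(x_0)$ is optimal for every signal separately. So, for $i=1,2$, every grid point $y$ and every vertex $\rho$ of $\Delta(P)$,
$$\mathbb E_{D_k}\big[\phi_k(y|M)\langle\rho-\rho^i,c\rangle\big]\ge0 .$$
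Let $f\ge0$ be continuous on $[0,1]^m$. Multiply by $f(y)$ and sum over $y$. Since $\sum_yf(y)\phi_k(y|M)\to f(M)$ uniformly in $M$, the limit is
$$\mathbb E_D\big[f(M)\langle\rho-\rho^i,c\rangle\big]\ge0 .$$
This holds for all such $f$, so $\langle\rho-\rho^i,\mathbb E_D[c\mid M]\rangle\ge0$ almost surely, for each of the finitely many vertices $\rho$. Thus $D$ has a tie, a contradiction. ∎
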